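# A short convergence proof for the self-consistent-field iteration for MAXBET under a rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Ma, Shen, Wang, Zhang and Li introduced a self-consistent-field (SCF) iteration for MAXBET, the maximization of a quadratic trace function over a product of Stiefel manifolds. Their main convergence theorem concerns an accumulation point that satisfies a rank condition and an eigenvalue gap condition. Such a point is a KKT point, meets two necessary conditions for global optimality, and, if isolated among the accumulation points, is the limit of the iteration. We give a short, self-contained proof that needs only the rank condition. We compute the gain of one block update exactly and then follow the iteration backwards from the accumulation point. In a separate section, we use the Łojasiewicz inequality to show that the rank condition gives convergence even without isolation.

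**Keywords** MAXBET · Self-consistent-field iteration · Nonlinear eigenvalue problem · Stiefel manifold · Convergence

**Mathematics Subject Classification (2010)** 90C20 · 65F15 · 65K05

## 1 Introduction

The subject of this paper is the MAXBET problem

$$
\max_{X\in\mathcal M}\ \{f(X):=\operatorname{tr}(X^{\mathrm T}AX)\},\qquad 
\mathcal M=\mathbb O^{n_1\times\ell}\times\cdots\times\mathbb O^{n_m\times\ell}. \tag{1}
$$

Here $\mathbb O^{p\times\ell}$ is the set of real $p\times\ell$ matrices with orthonormal columns, $X=[X_1;\dots;X_m]$ is a stack of blocks $X_i\in\mathbb O^{n_i\times\ell}$, and $A=[A_{ij}]$ is a real symmetric matrix partitioned conformally. The problem comes from canonical correlation analysis of several sets of variables [12].

Ma, Shen, Wang, Zhang and Li [9] treat (1) by a self-consistent-field (SCF) iteration that updates one block at a time. It builds on methods for the unbalanced Procrustes problem [15] and for orthogonal canonical correlation analysis [14]. Their main convergence result is [9, Theorem 7], which assumes a rank condition and positive eigenvalue gaps at an accumulation point $X$.

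Their proof looks forwards. Von Neumann's trace inequality gives monotonicity. Along a subsequence converging to $X$, a further subsequence is chosen so that the next iterates converge to some $Z$. The gaps show, block by block, that $X_i$ and $Z_i$ span the same space, and an analysis of equality in the trace inequality then gives $X_i=Z_i$. A lemma of Moré and Sorensen [10, Lemma 4.10] completes the argument.

Our proof looks backwards. The gain of an update controls the length of that update through a matrix evaluated at its *end* point. If the end points tend to $X$, the rank condition applies directly, and the starting points must tend to $X$ too. No second limit arises, so no eigenspaces have to be identified. This removes von Neumann's inequality and its equality analysis, the second subsequence, and the gap hypothesis itself. The whole proof consists of Lemmas 2.1 and 3.1, formula (4), and the proof of Theorem 1.

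The gain formula has two terms, each with a precedent. The first is the trace increase kept in [9, (32)] and in Li's general theory [5], which shows on a single Stiefel manifold that accumulation points solve the associated nonlinear eigenvalue problem. The second is bounded below by zero in [9, (31)] and in [13, Theorem 2.2]. We write it as a weighted squared distance, as Hu and Ye [3, Appendix A] do for the polar decomposition. The backward induction is, to our knowledge, new for this iteration. The recent analysis of a related alternating method in [6] also passes to a limit of the next iterates.

Section 2 sets up the optimality conditions. Section 3 recalls the iteration and proves the gain formula, from which [9, Theorems 1, 4 and 6] also follow. Section 4 proves the main theorem. Section 5, which is not needed for that proof, removes the isolation hypothesis, and Section 6 concludes.

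**Notation** The eigenvalues of a symmetric matrix $H$ are $\lambda_1(H)\ge\lambda_2(H)\ge\cdots$, and $\lambda_{\min}(H)$ is the smallest. The relations $H\succeq0$ and $H\succ0$ include symmetry. We write $\mathcal R(V)$ for the column space of $V$, and $A_i=[A_{i1},\dots,A_{im}]$. A matrix $V\in\mathbb O^{p\times\ell}$ is a *top eigenbasis* of $H$ if $HV=V\Psi$, where $\Psi=V^{\mathrm T}HV$ has the eigenvalues $\lambda_1(H),\dots,\lambda_\ell(H)$. The canonical angles between $U,V\in\mathbb O^{p\times\ell}$ satisfy $\|\sin\Theta(U,V)\|_{\mathrm F}^2=\ell-\|U^{\mathrm T}V\|_{\mathrm F}^2$.

## 2 Optimality conditions and the coupled eigenvalue system

We first recall Fan's trace principle, with its proof.

**Lemma 2.1** [2] *Let $H\in\mathbb R^{p\times p}$ be symmetric and $V\in\mathbb O^{p\times\ell}$. Then $\operatorname{tr}(V^{\mathrm T}HV)\le\sum_{j\le\ell}\lambda_j(H)$, with equality if and only if $V$ is a top eigenbasis of $H$.*

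*Proof* Take orthonormal eigenvectors $u_j$ for $\lambda_j=\lambda_j(H)$. The numbers $w_j=\|V^{\mathrm T}u_j\|_2^2$ lie in $[0,1]$ and sum to $\ell$, so

$$
\sum_{j\le\ell}\lambda_j-\operatorname{tr}(V^{\mathrm T}HV)
=\sum_{j\le\ell}(\lambda_j-\lambda_\ell)(1-w_j)+\sum_{j>\ell}(\lambda_\ell-\lambda_j)w_j\ \ge 0. \tag{2}
$$

Equality holds exactly when $\mathcal R(V)$ contains every $u_j$ with $\lambda_j>\lambda_\ell$ and is orthogonal to every $u_j$ with $\lambda_j<\lambda_\ell$. This says that $V$ is a top eigenbasis. □

For $X\in\mathcal M$ and $1\le i\le m$, define

$$
\begin{aligned}
G_i(X)&=\sum_{j\ne i}A_{ij}X_j, &
E_i(X)&=A_{ii}+G_i(X)X_i^{\mathrm T}+X_iG_i(X)^{\mathrm T},\\
S_i(X)&=X_i^{\mathrm T}G_i(X), &
\delta_i(X)&=\sum_{j\le\ell}\lambda_j(E_i(X))-\operatorname{tr}(X_i^{\mathrm T}E_i(X)X_i).
\end{aligned}
$$

All four are continuous in $X$. By Lemma 2.1, $\delta_i(X)\ge0$, with equality if and only if $X_i$ is a top eigenbasis of $E_i(X)$. The necessary conditions for a global maximizer in [9, Theorems 1 and 4] therefore read

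$$
S_i(X)\succeq0\quad\text{and}\quad\delta_i(X)=0,\qquad i=1,\dots,m. \tag{3}
$$

A *KKT point* of (1) is an $X\in\mathcal M$ satisfying the Lagrange equations $A_iX=X_i\Lambda_i$ with symmetric $\Lambda_1,\dots,\Lambda_m$ (see [7]). The definition of $E_i$ gives

$$
A_iX=E_i(X)X_i-X_iS_i(X)^{\mathrm T}. \tag{4}
$$

Hence *every point satisfying (3) is a KKT point*, with $\Lambda_i=X_i^{\mathrm T}E_i(X)X_i-S_i(X)$.

## 3 The SCF iteration and the gain of one update

**Algorithm 1** (the basic SCF iteration of [9]). Start from $X^{(0)}\in\mathcal M$ and update the blocks $i=1,\dots,m$ cyclically. The update of block $i$ takes the current point $X$ to a point $Y$ as follows.

1. Choose a top eigenbasis $\widehat X_i$ of $E_i(X)$.
2. Choose an SVD $\widehat X_i^{\mathrm T}G_i(X)=U\Sigma V^{\mathrm T}$.
3. Set $Y_i=\widehat X_iUV^{\mathrm T}$, and $Y_j=X_j$ for $j\ne i$.

As in [9], $X^{(k+i/m)}$ is the point reached after $k$ full sweeps and $i$ further updates. The iteration is run indefinitely, and the choices in steps 1 and 2 are arbitrary.

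Since $G_i(Y)=G_i(X)$, every update has the two properties

$$
Y_i\text{ is a top eigenbasis of }E_i(X),\qquad S_i(Y)=V\Sigma V^{\mathrm T}\succeq0. \tag{5}
$$

**Lemma 3.1** *Suppose an update of block $i$ takes $X$ to $Y$, and let $D=Y_i-X_i$. Then*

$$
f(Y)-f(X)=\delta_i(X)+\operatorname{tr}\big(D\,S_i(Y)D^{\mathrm T}\big). \tag{6}
$$

*In particular,*

$$
f(Y)-f(X)\ \ge\ \delta_i(X)+\lambda_{\min}(S_i(Y))\,\|Y-X\|_{\mathrm F}^2, \tag{7}
$$

*and both terms on the right are nonnegative.*

*Proof* Write $G=G_i(X)$, $E=E_i(X)$ and $S=S_i(Y)=Y_i^{\mathrm T}G$. Let $c$ be the sum of the terms of $f$ that do not involve block $i$. Then

$$
\begin{aligned}
f(X)&=c+\operatorname{tr}(X_i^{\mathrm T}EX_i),\\
f(Y)&=c+\operatorname{tr}(Y_i^{\mathrm T}A_{ii}Y_i)+2\operatorname{tr}S
=c+\operatorname{tr}(Y_i^{\mathrm T}EY_i)+2\operatorname{tr}\big(S(I_\ell-X_i^{\mathrm T}Y_i)\big).
\end{aligned}
$$

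By (5), the two traces involving $E$ differ by $\delta_i(X)$. The last term equals $\operatorname{tr}(DSD^{\mathrm T})$, because $S$ is symmetric and $D^{\mathrm T}D=2I_\ell-X_i^{\mathrm T}Y_i-Y_i^{\mathrm T}X_i$. □

The next two corollaries recover [9, Theorems 1, 4 and 6]. Neither is used later.

**Corollary 3.1** *Every global maximizer $X$ of (1) satisfies (3).*

*Proof* No update can increase $f$, so both terms on the right of (6) vanish for every update from $X$. In particular $\delta_i(X)=0$, and we may choose $\widehat X_i=X_i$. Then $Y_i=X_iQ$ with $Q$ orthogonal. Put $S=S_i(Y)\succeq0$. From $\operatorname{tr}(DSD^{\mathrm T})=0$ we get $DS=0$, that is, $QS=S$. Thus $S_i(X)=QS=S\succeq0$. □

**Corollary 3.2** *Let $\{X^{(k)}\}$ be generated by Algorithm 1. Let $\xi_i^{(k)}$ be the gap $\lambda_\ell-\lambda_{\ell+1}$ of $E_i(X^{(k+(i-1)/m)})$, taken to be $0$ if $n_i=\ell$.*

*(a) The values $f(X^{(k)})$ are nondecreasing and convergent, and*

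$$
f(X^{(k+1)})-f(X^{(k)})\ge\sum_{i=1}^m\xi_i^{(k)}\|\sin\Theta(X_i^{(k)},X_i^{(k+1)})\|_{\mathrm F}^2 .
$$

*Hence the angles for block $i$ tend to zero if $\liminf_k\xi_i^{(k)}>0$.*

*(b) If $f(X^{(k+1)})=f(X^{(k)})$ and $S_i(X^{(k+i/m)})$ is nonsingular for all $i$, then $X^{(k+1)}=X^{(k)}$, and this is a KKT point satisfying (3).*

*Proof* For an update from $X$ to $Y$, use (2) with $H=E_i(X)$, $V=X_i$, and $u_1,\dots,u_\ell$ spanning $\mathcal R(Y_i)$. It shows that $\delta_i(X)$ is at least the gap times $\sum_{j>\ell}w_j=\|\sin\Theta(X_i,Y_i)\|_{\mathrm F}^2$. Summing (7) over a sweep gives (a), since $f$ is bounded. In (b), inequality (7) forces $Y=X$ and $\delta_i(X)=0$ at each update of the sweep, and (5) supplies the rest of (3). □

## 4 Convergence analysis

The following is [9, Theorem 7] without its hypothesis that $\lambda_\ell(E_i(X))>\lambda_{\ell+1}(E_i(X))$ for all $i$.

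**Theorem 1** *Let $\{X^{(k)}\}$ be generated by Algorithm 1, and let $X$ be an accumulation point with $\operatorname{rank}S_i(X)=\ell$ for $i=1,\dots,m$.*

*(a) $X$ is a KKT point satisfying (3). More precisely, for each $i$, $S_i(X)\succ0$ and $X_i$ is a top eigenbasis of $E_i(X)$.*

*(b) If $X$ is isolated among the accumulation points, then $X^{(k)}\to X$.*

*Proof* By (7), no update decreases $f$. As $f$ is bounded on $\mathcal M$, the gains of the successive updates tend to zero.

Let $\mathcal K$ be any infinite set of positive integers along which $X^{(k)}\to X$. We show by downward induction on $i$ that

$$
X^{(k-1+i/m)}\to X\quad\text{along }\mathcal K,\qquad i=m,m-1,\dots,0. \tag{8}
$$

The case $i=m$ is the choice of $\mathcal K$. Suppose (8) holds for some $i\ge1$. The point $Y^k=X^{(k-1+i/m)}$ comes from $Z^k=X^{(k-1+(i-1)/m)}$ by an update of block $i$. The matrices $S_i(Y^k)\succeq0$ tend along $\mathcal K$ to the nonsingular matrix $S_i(X)$, so $S_i(X)\succ0$. By (7),

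$$
\delta_i(Z^k)+\lambda_{\min}(S_i(Y^k))\,\|Y^k-Z^k\|_{\mathrm F}^2\ \le\ f(Y^k)-f(Z^k)\ \to\ 0 .
$$

Both terms on the left are nonnegative, and $\lambda_{\min}(S_i(Y^k))$ has a positive limit along $\mathcal K$. Hence $Z^k\to X$ along $\mathcal K$, which is (8) for $i-1$. By continuity, $\delta_i(X)=0$ as well. The induction thus proves (8) and (3) together, and (a) follows from (4).

For (b), take a closed ball $B$ centered at $X$ that contains no other accumulation point, and let $\mathcal K=\{k\ge1:X^{(k)}\in B\}$. This set is infinite, and by compactness $X^{(k)}\to X$ along it. By (8) with $i=0$, every sufficiently large $k\in\mathcal K$ has $k-1\in\mathcal K$. Since $\mathcal K$ is unbounded, it contains all sufficiently large integers. □

*Example 1* The hypotheses of Theorem 1 are strictly weaker than those in [9], and the rank condition cannot be dropped from (b). Take $m=n_1=n_2=2$, $\ell=1$ and $A_{11}=A_{22}=\operatorname{diag}(0,2)$, and let $e_1,e_2$ be the coordinate vectors.

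- If $A_{12}=\operatorname{diag}(1,0)$ and $X=[e_1;e_1]$, then $S_i(X)=1$ and $E_i(X)=2I_2$. The constant sequence $X^{(k)}=X$ is a run of Algorithm 1. It satisfies the rank condition, although both gaps are zero.
- If $A_{12}=0$, then $X^{(k)}=(-1)^k[e_2;e_2]$ is a run of Algorithm 1. It has two isolated accumulation points, at which the gaps are positive but $S_i=0$.

## 5 Convergence without isolation

The backward argument also combines with the Łojasiewicz method of Absil, Mahony and Andrews [1]. That method has been applied to Hartree–Fock iterations in [4], and to polar ascent under a rank condition on the accumulation points in [11].

Let $g$ be the Riemannian gradient of $f$ on $\mathcal M$. Its blocks are $g_i(Y)=2\Pi_{Y_i}(A_iY)$, where

$$
\Pi_{Y_i}(W)=W-\tfrac12Y_i(Y_i^{\mathrm T}W+W^{\mathrm T}Y_i)
$$

is the orthogonal projection onto the tangent space. We use the Łojasiewicz gradient inequality for real-analytic functions, applied to $f$ in an analytic chart of $\mathcal M$.

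**Lemma 5.1** [1, 8] *Each $X\in\mathcal M$ has a neighborhood $\mathcal U\subseteq\mathcal M$ and constants $c>0$, $\theta\in(0,1)$ such that $|f(Y)-f(X)|^\theta\le c\|g(Y)\|_{\mathrm F}$ for all $Y\in\mathcal U$.*

**Theorem 2** *Let $\{X^{(k)}\}$ be generated by Algorithm 1, and let $X$ be an accumulation point with $\operatorname{rank}S_i(X)=\ell$ for $i=1,\dots,m$. Then $\sum_k\|X^{(k)}-X^{(k-1)}\|_{\mathrm F}<\infty$ and $X^{(k)}\to X$.*

*Proof* Put $d_k=\|X^{(k)}-X^{(k-1)}\|_{\mathrm F}$ and $r_k=f(X)-f(X^{(k)})$, so that $r_k\downarrow0$.

Suppose an update of block $i$ takes $Z$ to $Y$. Then $E_i(Z)Y_i=Y_i\Psi$ with $\Psi$ symmetric, and (4) and (5) give

$$
A_iY=\big(E_i(Y)-E_i(Z)\big)Y_i+Y_i\big(\Psi-S_i(Y)\big).
$$

The projection $\Pi_{Y_i}$ annihilates the last term, so $\|g_i(Y)\|_{\mathrm F}\le2\|E_i(Y)-E_i(Z)\|_{\mathrm F}$. The polynomial maps $E_i$ and $g_i$ are Lipschitz on $\mathcal M$, and any two points of the $k$th sweep are within $d_k$ of each other. Thus there is an $L>0$ such that

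$$
\|g(X^{(k-1)})\|_{\mathrm F}\le Ld_k\qquad\text{for all }k\ge1. \tag{9}
$$

Take $\mathcal U,c,\theta$ from Lemma 5.1. Let $\mu=\frac12\min_i\lambda_{\min}(S_i(X))$, which is positive by Theorem 1(a). There are $\rho>0$ and $N$ such that, whenever $k>N$ and $\|X^{(k)}-X\|_{\mathrm F}\le\rho$,

$$
X^{(k-1)}\in\mathcal U\quad\text{and}\quad S_i(X^{(k-1+i/m)})\succeq\mu I_\ell\ \text{ for all }i.
$$

Otherwise these conditions would fail along a subsequence with $X^{(k)}\to X$, contradicting (8).

For such $k$, summing (7) over the sweep gives $r_{k-1}-r_k\ge\mu d_k^2$. Lemma 5.1 and (9) give $r_{k-1}^\theta\le cLd_k$. If $r_{k-1}>0$, concavity of $t\mapsto t^{1-\theta}$ now yields

$$
r_{k-1}^{1-\theta}-r_k^{1-\theta}\ge(1-\theta)\frac{r_{k-1}-r_k}{r_{k-1}^{\theta}}\ge\frac{(1-\theta)\mu}{cL}\,d_k .
$$

If $r_{k-1}=0$, then $d_k=0$. So, with $C=cL/((1-\theta)\mu)$,

$$
d_k\le C\big(r_{k-1}^{1-\theta}-r_k^{1-\theta}\big)
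\quad\text{whenever }k>N\text{ and }\|X^{(k)}-X\|_{\mathrm F}\le\rho. \tag{10}
$$

Increase $N$ until $Cr_N^{1-\theta}\le\rho/2$, and choose $p>N$ with $\|X^{(p)}-X\|_{\mathrm F}\le\rho/2$. Downward induction using (10) gives

$$
\|X^{(k)}-X\|_{\mathrm F}\le\rho/2+Cr_k^{1-\theta}\le\rho,\qquad k=p,p-1,\dots,N.
$$

Since $p$ can be arbitrarily large, the bound in (10) holds for all $k>N$. It telescopes to $\sum_kd_k<\infty$. The sequence therefore converges, and its limit is the accumulation point $X$. □

## 6 Concluding remarks

The main convergence theorem of [9] follows from the identity (6) and one backward pass through a sweep, with no eigenvalue gap. With the Łojasiewicz inequality added, a single accumulation point satisfying the rank condition forces the whole sequence to converge. Like the original theorem, these results concern the basic iteration with exact eigenbases. We have not treated the subspace-accelerated variant, or the local estimate in [9, Theorem 8], whose bound involves the gaps explicitly.
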